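# Identifiability and Elicitability of Rank Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pearson correlation is a function of five expectations, so it can be obtained from finitely many estimating equations or by minimising a loss. We determine how far this is possible for functionals of the copula, allowing arbitrary auxiliary parameters and assuming no regularity. If $k$ estimating equations determine such a functional, then at a dense set of copulas it is unaffected by small changes that preserve a grid with at most $k-1$ cuts. Among continuous polynomial bivariate measures, only the functions of finitely many quantile correlations remain. This excludes Spearman's $\rho$ and Kendall's $\tau$. If the parameters also minimise an expected loss, the functional takes at most countably many values. Hence no non-constant continuous rank correlation has finite elicitation complexity. Discrete information, however, can be elicited: a convex loss in three parameters reveals exactly whether a quantile correlation exceeds a given number.

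*Keywords:* dependence measure; copula; quantile correlation; identification function; scoring function; elicitation complexity

## 1 Introduction

A statistical functional is a convenient target for regression and forecasting if it solves an expected estimating equation or minimises an expected loss. It is called *identifiable* in the first case and *elicitable* in the second (Osband, 1985; Gneiting, 2011). Many functionals acquire these properties only in the company of auxiliary parameters. The variance needs the mean, expected shortfall needs a quantile (Fissler and Ziegel, 2016), and Pearson correlation can be computed from five moments. The smallest dimension that suffices is called the identification complexity or the elicitation complexity (Lambert et al., 2008; Frongillo and Kash, 2021).

Rank correlations depend on a continuous distribution only through its copula $C$. Fissler and Pohle (2023) construct a family of them from identification functions. The expected product of the identification functions of an $\alpha$-quantile and a $\beta$-quantile is their *quantile covariance*

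$$\mathrm{QCov}_{\alpha,\beta}(C)=C(\alpha,\beta)-\alpha\beta .$$

Dividing by the Fréchet–Hoeffding bounds gives *quantile correlation*. Averaging over $(\alpha,\beta)$ before normalising gives *summary correlations*, among them Spearman's $\rho$. These authors present quantile correlation as a counterpart of quantile regression, and they propose to study the links between their measures and regression. This leads to a basic question. Which rank correlations can be the target of an estimating equation or a loss, if finitely many auxiliary parameters of any kind may be added?

### 1.1 Contributions and plan of the paper

We treat all functionals of the copula at once and call them *rank measures* (Section 2). The auxiliary parameters may depend on the marginals in any way. No continuity or smoothness is required of them, of the identification function or of the loss.

Section 3 shows that estimating equations can only capture rank information of the kind carried by quantile correlations. A rank measure that is determined by $k$ equations is, locally at a dense set of copulas, determined by a contingency table with at most $k-1$ cuts (Theorem 3.1). For continuous polynomial measures this yields a global characterisation (Corollary 3.2). We also obtain the exact identification complexity of the summary correlations (Corollary 3.3). It is three for quantile correlation and infinite for Spearman's $\rho$. Kendall's $\tau$ and all rank measures that characterise independence have infinite complexity as well.

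Section 4 contains the main result. **A rank measure of finite elicitation complexity takes at most countably many values** (Theorem 4.1). So the device that works for the variance and for expected shortfall fails for every non-constant continuous rank measure, in any number of variables.

"Countably many values" cannot be replaced by "one value". For every summary correlation on a finite grid and every $r\in(-1,1)$, we construct a convex loss whose minimiser shows whether the correlation is below, equal to or above $r$ (Theorem 4.3). The loss has the smallest possible dimension. It follows that bivariate rank correlations that are continuous under uniform convergence can be elicited to any prescribed accuracy, uniformly in the marginals, although never exactly. The longer proofs are in the Appendix.

### 1.2 Related literature

Fissler and Hoga (2024b) show that the copula itself is not elicitable. Fissler and Hoga (2024a) show that certain systemic risk measures, paired with a marginal quantile, are identifiable but not elicitable. These results concern specified functionals and do not rule out other auxiliary parameters. Frongillo and Kash (2021) give lower bounds against all identifiable auxiliary parameters, chiefly for Bayes risks. Brehmer and Strokorb (2019) obtain infinite complexity for tail properties.

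The closest work in method is Jia (2026). It proves, without regularity assumptions, that the $n$th central moment has elicitation complexity $n$ and identification complexity at most two. Our Lemma A.3 is a version for densities of Lemmas 5 and 6 there, the first of which builds on Frongillo and Kash (2021, Lemma 8). The norm estimate in our Lemma A.4 and our use of the Hahn–Banach theorem parallel Jia's Lemma 7. The new ingredients here are the step functions that rank invariance forces on the identification function, and a pointwise inequality that prevents their jumps from moving. As a by-product, the unbounded gap between the two complexities found by Jia becomes infinite for a single classical statistic, the $\beta$ of Blomqvist (1950).

Li et al. (2014) and Zhang and Peng (2026) fit regression models for quantile-based association, using estimating equations with marginal quantiles as auxiliary parameters. Our results explain why this route is open and why it does not extend to Spearman's $\rho$. The loss in Theorem 4.3 borrows from the dual problem of semi-discrete optimal transport (Aurenhammer et al., 1998), its use in regression (Carlier et al., 2016) and entropic smoothing (Cuturi, 2013). All our losses use one observation at a time. The problem changes when several are allowed (Casalaina-Martin et al., 2017), since Kendall's $\tau$ is an expectation over pairs.

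## 2 Rank measures and their complexity

### 2.1 Definitions

Let $I=[0,1]^d$ with $d\ge2$, and let $\mathcal F$ be the class of probability densities on $I$ that are positive almost everywhere. Let $\mathcal F^0$ and $\mathcal F^\infty$ consist of the strictly positive densities that are continuous and smooth on $I$, respectively. We write $\langle w,f\rangle=\int_I wf$ and denote the copula of $f$ by $C_f$. A copula is said to lie in $\mathcal F$ if its density does. These copulas form a convex set that is uniformly dense in the set of all copulas. The independence copula is $\Pi$.

**Definition 2.1** (Rank measure). A *rank measure* is a map $\delta$ from $\mathcal F$ to an arbitrary set such that $\delta(f)$ depends only on $C_f$. We also write $\delta(C_f)$.

**Definition 2.2** (Identification and scoring functions). Let $T\colon\mathcal F\to\mathsf A$. A *strict identification function with $k$ components* for $T$ is a map $V\colon \mathsf A\times I\to\mathbb R^k$ such that

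$$\langle V(t,\cdot),f\rangle=0\iff t=T(f).$$

A *strictly consistent scoring function* is a map $S\colon\mathsf A\times I\to\mathbb R$ such that $T(f)$ is the unique minimiser of $t\mapsto\langle S(t,\cdot),f\rangle$ for every $f$. If one exists, $T$ is *elicitable*. All these integrals are required to be finite for $t\in\mathsf A$ and $f\in\mathcal F$.

**Definition 2.3** (Complexity). The *identification complexity* $\mathrm{iden}(\delta)$ is the least $k\geq 1$ such that $\delta$ is a function of some $T$ that has a strict identification function with $k$ components. The *elicitation complexity* $\mathrm{elic}(\delta)$ is the least $k$ for which $T$ can also be chosen elicitable. If there is no such $k$, the complexity is infinite.

These are the quantities $\mathsf{iden}$ and $\mathsf{elic}_{\mathcal I}$ of Frongillo and Kash (2021), who also require $\mathsf A\subseteq\mathbb R^k$. Our lower bounds do not need this requirement, and our constructions meet it. Some condition such as identifiability is necessary in the definition of $\mathrm{elic}$, since one real number can encode a whole distribution.

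**Remark 2.4.** Identification and scoring functions can be restricted to subclasses. Hence our lower bounds hold on every class of distributions on $\mathbb R^d$ that contains $\mathcal F$.

### 2.2 Summary correlations

Let $d=2$ and let $\kappa$ be a non-zero finite measure on $(0,1)^2$. Put $\mathrm{SCov}_\kappa(C)=\int(C-\Pi)\,\mathrm d\kappa$, and let $C^+$ and $C^-$ be the comonotonicity and countermonotonicity copulas. The summary correlation of Fissler and Pohle (2023) is

$$
\mathrm{SCor}_\kappa(C)=
\begin{cases}
\mathrm{SCov}_\kappa(C)/\mathrm{SCov}_\kappa(C^+), & \mathrm{SCov}_\kappa(C)\ge0,\\
\mathrm{SCov}_\kappa(C)/|\mathrm{SCov}_\kappa(C^-)|, & \mathrm{SCov}_\kappa(C)<0 .
\end{cases}
$$

It is a continuous, strictly increasing function of $\int C\,\mathrm d\kappa$, and it takes every value in $(-1,1)$ on $\mathcal F$. A point mass at $(\alpha,\beta)$ gives the quantile correlation $\mathrm{QCor}_{\alpha,\beta}$, and $\mathrm{QCor}_{1/2,1/2}$ is Blomqvist's $\beta$. Lebesgue measure gives Spearman's $\rho$.

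Let $\ell(\kappa)$ be the number of distinct first coordinates plus the number of distinct second coordinates of the points in the support of $\kappa$. It may be infinite.

## 3 Identification

### 3.1 Characterisation

A *cut* is a set $\{x\in I:x_j=a\}$ with $a\in(0,1)$. A *grid* is a finite set of cuts, and it divides $I$ into *cells*. Two copulas *agree on a grid* if they give the same probability to each cell. For $d=2$, this means that they have the same quantile correlations at the *nodes*, the points where two cuts meet.

**Theorem 3.1** (Finite grids). *Let $\delta$ be a rank measure with $\mathrm{iden}(\delta)\le k<\infty$. For every $f\in\mathcal F$ and $\varepsilon>0$ there are a density $p\in\mathcal F^\infty$, a grid with at most $k-1$ cuts and a number $\eta>0$ such that:*

1. *$\|p-f\|_1<\varepsilon$ and $\delta(p)=\delta(f)$;*
2. *$\delta(C)=\delta(C_p)$ for every copula $C$ in $\mathcal F$ that agrees with $C_p$ on the grid and is within $\eta$ of $C_p$ in total variation.*

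The idea is that a small change of the copula can usually be hidden from the estimating equations by adjusting the marginals. This fails only for combinations of the equations that are insensitive to marginal transformations. We show that these combinations are step functions.

A real-valued function on the set of all bivariate copulas is *polynomial* if, for some $N$, it is a polynomial of degree at most $N$ along every segment. Spearman's $\rho$, Kendall's $\tau$, Gini's $\gamma$, Blomqvist's $\beta$ and Hoeffding's $D$ are examples.

**Corollary 3.2.** *Let $d=2$, and let $\delta$ be polynomial and continuous under uniform convergence. Then $\mathrm{iden}(\delta)<\infty$ if and only if $\delta$ is a function of finitely many quantile correlations.*

**Corollary 3.3.** *For every $\kappa$ and every $r\in(-1,1)$,*

$$\mathrm{iden}(\mathrm{SCor}_\kappa)=\mathrm{iden}\big(\operatorname{sgn}(\mathrm{SCor}_\kappa-r)\big)=\ell(\kappa)+1 .$$

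### 3.2 Examples

We use the following perturbations. If $p\in\mathcal F^\infty$ and $\varphi$ is smooth with compact support in the interior of a cell, then for small $|\varepsilon|$ the function $C_p+\varepsilon\varphi$ is a copula in $\mathcal F$ that agrees with $C_p$ on the grid. For $d=2$, it suffices that $\varphi\in C_c^\infty((0,1)^2)$ vanishes at the nodes.

**Example 3.4** (Classical rank correlations). Every quantile correlation has identification complexity three. Spearman's $\rho$ has infinite complexity, and so does its sign. The derivative of Kendall's $\tau=4\int C\,\mathrm dC-1$ at $C_p$ in a non-zero direction $\varphi\ge0$ is $8\int\varphi\,\mathrm dC_p>0$. Hence $\mathrm{iden}(\tau)=\infty$.

**Example 3.5** (Measures that characterise independence). Suppose that $\delta(C)=\delta(\Pi)$ only for $C=\Pi$. If $\mathrm{iden}(\delta)$ were finite, Theorem 3.1 with $f=1$ would give $C_p=\Pi$ and then $\delta(\Pi+\varepsilon\varphi)=\delta(\Pi)$, a contradiction. This covers mutual information and the measures of Schweizer and Wolff (1981), Bergsma and Dassios (2014) and Chatterjee (2021).

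**Example 3.6** (A moving grid). In general the grid depends on the copula. Let $\delta(C)$ be the level $\alpha$ with $C(\alpha,\alpha)=1/2$. Together with the two marginal $\alpha$-quantiles $a$ and $b$, it is identified by

$$\big(\mathbb 1\{x\le a\}-\alpha,\ \mathbb 1\{y\le b\}-\alpha,\ \mathbb 1\{x\le a,y\le b\}-1/2\big).$$

## 4 Elicitation

### 4.1 Elicitable rank measures are discrete

**Theorem 4.1** (Countable range). *For any $d\ge2$, a rank measure with $\mathrm{elic}(\delta)<\infty$ takes at most countably many values on $\mathcal F$.*

The proof starts from the step functions behind Theorem 3.1, whose jumps take both signs along each cut. If $\delta$ had uncountably many values, its level sets would accumulate. A scoring function would then force two nearly equal step functions, with a cut at different positions, to be ordered pointwise up to a small error. This is impossible, because shifting such a cut raises the function in one place and lowers it in another.

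A continuous function on an interval with countable range is constant, which gives the following.

**Corollary 4.2.** *If a real-valued rank measure is non-constant and continuous along mixtures of copulas, then its elicitation complexity is infinite. In particular,*

$$\mathrm{iden}(\mathrm{QCor}_{\alpha,\beta})=3,\qquad \mathrm{elic}(\mathrm{QCor}_{\alpha,\beta})=\infty .$$

### 4.2 Scoring functions for inequalities

Let $d=2$, let $\kappa$ have finite support and let $r\in(-1,1)$. Denote the coordinates of the support by $\alpha_1<\dots<\alpha_m$ and $\beta_1<\dots<\beta_n$, and the mass at $(\alpha_i,\beta_j)$ by $\kappa_{ij}$. Let $\mu_r$ be the value of $\int C\,\mathrm d\kappa$ at which $\mathrm{SCor}_\kappa(C)=r$.

For $t=(a,b,c)\in\mathbb R^m\times\mathbb R^n\times\mathbb R$ and $0\le i\le m$, $0\le j\le n$, put

$$L_{ij}(t;x,y)=\sum_{i'\le i}(x-a_{i'})+\sum_{j'\le j}(y-b_{j'})-c\sum_{i'>i,\ j'>j}\kappa_{i'j'} .$$

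Define

$$S(t;x,y)=|c|\log\sum_{i,j}e^{L_{ij}(t;x,y)/|c|}+\sum_{i=1}^m(1-\alpha_i)a_i+\sum_{j=1}^n(1-\beta_j)b_j+c\mu_r, \tag{4.1}$$

where the first term means $\max_{i,j}L_{ij}$ if $c=0$.

**Theorem 4.3** (Eliciting an inequality). *The score (4.1) is convex in $t$. For each $f\in\mathcal F$ its expectation has a unique minimiser $T(f)=(a(f),b(f),c(f))$, and $\nabla_tS$ is a strict identification function for $T$. Moreover,*

$$\operatorname{sgn}c(f)=\operatorname{sgn}\big(\mathrm{SCor}_\kappa(C_f)-r\big).$$

*Consequently, $\mathrm{elic}\big(\operatorname{sgn}(\mathrm{SCor}_\kappa-r)\big)=\ell(\kappa)+1$.*

When $c(f)=0$, the vectors $a(f)$ and $b(f)$ are the marginal quantiles. The sign of $c(f)$ is a rank measure, whereas its size depends on the marginals.

**Example 4.4** (Median correlation). For Blomqvist's $\beta$ the smoothing in (4.1) can be dropped. With $u=x-a$ and $v=y-b$, the conclusions of Theorem 4.3 hold for the piecewise linear score

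$$S(a,b,c;x,y)=\max\big\{|u+v|-c,\ |u-v|+c\big\}+rc .$$

At $c=0$ this is $|u|+|v|$, the sum of the usual losses for the two medians.

**Corollary 4.5** (Approximate elicitation). *Let $\delta$ be a real-valued function of bivariate copulas that is continuous under uniform convergence. For each $\varepsilon>0$ there is a rank measure $\delta_\varepsilon$ with $\mathrm{elic}(\delta_\varepsilon)<\infty$ and $|\delta-\delta_\varepsilon|\le\varepsilon$ on $\mathcal F$. For Spearman's $\rho$ one can achieve $\mathrm{elic}(\delta_\varepsilon)=O(\varepsilon^{-2})$.*

## 5 Conclusion

Independence from the marginals has a precise cost. Finitely many estimating equations reach quantile correlations and measures built from them, but none of the classical global rank correlations. Adding the requirement of a loss function leaves only discrete information. That information still includes every inequality for a quantile correlation, which suffices for uniform approximation.

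Several questions remain open. We do not know whether the range in Theorem 4.1 can be infinite, or whether the dimension in Corollary 4.5 must grow as $\varepsilon\to0$. It would also be of interest to replace identifiability in Definition 2.3 by continuity of $T$.

## References

Aurenhammer, F., Hoffmann, F. and Aronov, B. (1998). Minkowski-type theorems and least-squares clustering. *Algorithmica* 20.

Bergsma, W. and Dassios, A. (2014). A consistent test of independence based on a sign covariance related to Kendall's tau. *Bernoulli* 20.

Blomqvist, N. (1950). On a measure of dependence between two random variables. *Annals of Mathematical Statistics* 21.

Brehmer, J. and Strokorb, K. (2019). Why scoring functions cannot assess tail properties. arXiv:1905.04233.

Carlier, G., Chernozhukov, V. and Galichon, A. (2016). Vector quantile regression: an optimal transport approach. *Annals of Statistics* 44.

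Casalaina-Martin, S., Frongillo, R., Morgan, T. and Waggoner, B. (2017). Multi-observation elicitation. *Conference on Learning Theory*, PMLR 65.

Chatterjee, S. (2021). A new coefficient of correlation. *Journal of the American Statistical Association* 116.

Cuturi, M. (2013). Sinkhorn distances: lightspeed computation of optimal transport. *Advances in Neural Information Processing Systems* 26.

Fissler, T. and Hoga, Y. (2024a). Backtesting systemic risk forecasts using multi-objective elicitability. *Journal of Business & Economic Statistics* 42.

Fissler, T. and Hoga, Y. (2024b). How to compare copula forecasts? arXiv:2410.04165.

Fissler, T. and Pohle, M.-O. (2023). Generalised covariances and correlations. arXiv:2307.03594.

Fissler, T. and Ziegel, J. F. (2016). Higher order elicitability and Osband's principle. *Annals of Statistics* 44.

Frongillo, R. and Kash, I. A. (2021). Elicitation complexity of statistical properties. *Biometrika* 108.

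Gneiting, T. (2011). Making and evaluating point forecasts. *Journal of the American Statistical Association* 106.

Jia, J. (2026). An unbounded gap between identification and identifiable elicitation: central moments. arXiv:2610.24009.

Lambert, N. S., Pennock, D. M. and Shoham, Y. (2008). Eliciting properties of probability distributions. *ACM Conference on Electronic Commerce*.

Li, R., Cheng, Y. and Fine, J. P. (2014). Quantile association regression models. *Journal of the American Statistical Association* 109.

Osband, K. (1985). *Providing Incentives for Better Cost Forecasting*. PhD thesis, University of California, Berkeley.

Phelps, R. R. (1993). *Convex Functions, Monotone Operators and Differentiability*, 2nd ed. Springer.

Schweizer, B. and Wolff, E. F. (1981). On nonparametric measures of dependence for random variables. *Annals of Statistics* 9.

Zhang, F. and Peng, H. (2026). Statistical inference for quantile correlation regression with bivariate outcomes. arXiv:2610.41126.

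# Appendix

## A Proofs and technical results

### A.1 Level sets and step functions

Let the rank measure $\delta$ be a function of $T$, and let $V$ be a strict identification function for $T$ with $k$ components.

A function $w$ that is integrable against all of $\mathcal F$ is essentially bounded. Otherwise the sets $B_\nu=\{|w|>2^\nu\}$ would have positive measure, and $w$ would not be integrable against $\frac12+\sum_{\nu\ge1}2^{-\nu-1}\mathbb 1_{B_\nu}/|B_\nu|$.

Let $W(f)\subset L^\infty(I)$ be the span of the components of $V(T(f),\cdot)$. It contains no non-zero constant. The *level set* of $f$ is

$$\{q\in\mathcal F:T(q)=T(f)\}=\{q\in\mathcal F:\langle w,q\rangle=0\text{ for all }w\in W(f)\}.$$

Both $\delta$ and $W$ are constant on it. Put

$$N(f)=\{h\in C(I):\langle1,h\rangle=0,\ \langle w,h\rangle=0\text{ for all }w\in W(f)\}.$$

This space has codimension $\dim W(f)$ among the continuous functions with integral zero.

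A *marginal transformation* is a map $\gamma(x)=(\gamma_1(x_1),\dots,\gamma_d(x_d))$ whose components are increasing smooth diffeomorphisms of $[0,1]$. With $\gamma^*h=(h\circ\gamma)\prod_j\gamma_j'$ we have

$$\langle w\circ\gamma,\gamma^*h\rangle=\langle w,h\rangle,\qquad \delta(\gamma^*f)=\delta(f).$$

For a grid $G$, let $\Xi_G$ be the space of vector fields $\xi(x)=(\xi_1(x_1),\dots,\xi_d(x_d))$ such that each $\xi_j\in C_c^\infty(0,1)$ vanishes near every $a$ with $\{x_j=a\}\in G$. For smooth $p$, the derivative of $(\mathrm{id}+\varepsilon\xi)^*p$ at $\varepsilon=0$ is $\operatorname{div}(p\xi)$. Define

$$D_G(p)=\{w\in W(p):\langle w,\operatorname{div}(p\xi)\rangle=0\text{ for all }\xi\in\Xi_G\}.$$

We omit the index if $G$ is empty.

A *step function* is a function that is almost everywhere constant on each cell of some grid. Its *jump* $J_H$ across a cut $H=\{x_j=a\}$ is its limit from the right minus its limit from the left. This is a piecewise constant function on $H$, and we say that the function *jumps at* $H$ if $J_H\neq0$. Writing $\xi(H)=\xi_j(a)$, integration by parts gives, for a step function $w$ and smooth $h$,

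$$\langle w,\operatorname{div}(h\xi)\rangle=-\sum_H\xi(H)\int_HJ_H\,h . \tag{A.1}$$

**Lemma A.1.** *Every level set contains an $L^1$-dense set of members of $\mathcal F^\infty$.*

*Proof.* Let the components of $v$ be a basis of $W(f)$. The convex set $\{\langle v,q\rangle:q\in\mathcal F^\infty\}$ has $0$ in its interior. Otherwise some $\lambda\ne0$ would satisfy $\lambda\cdot v\ge0$ almost everywhere, and $\langle\lambda\cdot v,f\rangle=0$ would force $\lambda\cdot v=0$.

Fix $\varepsilon\in(0,1)$. If $q\in\mathcal F^\infty$ is close enough to $f$ in $L^1$, there is therefore $q'\in\mathcal F^\infty$ with $\varepsilon\langle v,q'\rangle=-(1-\varepsilon)\langle v,q\rangle$. Then $(1-\varepsilon)q+\varepsilon q'$ lies in the level set of $f$. ∎

**Lemma A.2.** *Let $p\in\mathcal F^\infty$ and let $G$ be a grid. Suppose that, for each smooth $h\in N(p)$, we have $\dim D_G(p+\varepsilon h)\ge\dim D_G(p)$ for all small $|\varepsilon|$.*

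1. *Every member of $D_G(p)$ is a step function.*
2. *If it jumps at a cut outside $G$, the jump takes both signs.*
3. *If $G'$ is the set of cuts outside $G$ at which some member jumps, then $\dim D_{G\cup G'}(p)\ge\dim D_G(p)+|G'|$.*

*Proof.* For smooth $h$ and $w\in W(p)$, let $A_hw$ be the linear functional $\xi\mapsto\langle w,\operatorname{div}(h\xi)\rangle$ on $\Xi_G$. Let $Y=A_pW(p)$. The hypothesis says that $A_p+\varepsilon A_h$ has rank at most $\dim Y$. This implies

$$A_hw\in Y\qquad\text{for all } w\in D_G(p)\text{ and all smooth }h\in N(p). \tag{A.2}$$

Indeed, let $A_pw_1,\dots,A_pw_b$ be a basis of $Y$. If $A_hw\notin Y$, then $A_hw$ and the functionals $(A_p+\varepsilon A_h)w_i$ are linearly independent for small $\varepsilon\ne0$. All of them lie in the range of $A_p+\varepsilon A_h$, a contradiction.

(1) Fix $w\in D_G(p)$. Since $N(p)$ has finite codimension, (A.2) shows that $\{A_hw:h\in C^\infty(I)\}$ is finite-dimensional.

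Suppose that the support of the distribution $\partial_jw$ on $(0,1)^d$ meets $M$ distinct cuts $\{x_j=a_i\}$ outside $G$. Take disjoint open intervals $U_i\ni a_i$ that avoid the cuts of $G$ in direction $j$. Choose test functions $h_i$ supported in $\{x_j\in U_i\}$ with $\langle w,\partial_jh_i\rangle\ne0$. Let $\xi^i\in\Xi_G$ have only a $j$th component, which is supported in $U_i$ and equals one on the support of $h_i$. The matrix $\big(A_{h_i}w(\xi^{i'})\big)$ is diagonal and invertible, so $M$ is bounded.

Thus all partial derivatives of $w$ vanish off a finite grid, and $w$ is a step function.

(2) By (A.1), $\int_HJ_H\,p=0$ for each $H\notin G$. Since $p>0$, a non-zero $J_H$ takes both signs.

(3) Let $w\in D_G(p)$ jump at $H_0\notin G$. Consider the surface measures with densities $J_H$ on the cuts at which $w$ jumps. They are non-zero, mutually singular and singular to Lebesgue measure. Together with the constant $1$ and a basis of $W(p)$, they therefore define linearly independent functionals on $C^\infty(I)$.

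By (A.1), there is thus a smooth $h\in N(p)$ for which $A_hw$ is the evaluation $\xi\mapsto\xi(H_0)$. By (A.2), $Y$ contains the evaluations at all cuts of $G'$. These are linearly independent on $\Xi_G$ and vanish on $\Xi_{G\cup G'}$. The preimage of their span under $A_p$ has dimension $\dim D_G(p)+|G'|$ and lies in $D_{G\cup G'}(p)$. ∎

### A.2 Proofs for Section 3

*Proof of Theorem 3.1.* Put $W=W(f)$. The step functions in $W$ form a finite-dimensional space, so all their jumps lie in one grid $G^*$.

*Choice of $p$.* By Lemma A.1, the level set of $f$ contains some $p_0\in\mathcal F^\infty$ with $\|p_0-f\|_1<\varepsilon$. For each $G\subseteq G^*$, choose $p_G\in\mathcal F^\infty$ in the level set that minimises $\dim D_G$. The corresponding maximal rank is witnessed by a non-zero determinant $\det\big(\langle w_i,\operatorname{div}(q\xi^{i'})\rangle\big)$ at $q=p_G$. This determinant is a polynomial in $q$.

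The product of these polynomials is non-zero on the convex hull of $p_0$ and the $p_G$. Hence it is non-zero at some $p$ in this hull with $\|p-f\|_1<\varepsilon$. Lemma A.2 applies at $p$ for every $G\subseteq G^*$.

*Choice of the grid.* Start from $G=\emptyset$ and replace $G$ by $G\cup G'$ until $G'$ is empty. Then every member of $D_G(p)$ is constant on the cells of $G$. If $D(p)=\{0\}$, then $G$ is empty. Otherwise Lemma A.2(3) gives $k\ge\dim D_G(p)\ge1+|G|$. The grid in the theorem is the image of $G$ under the marginal distribution functions of $p$.

*Adjusting the marginals.* Let $w_1,\dots,w_b$ be a basis of a complement of $D_G(p)$ in $W$. Choose $\xi^1,\dots,\xi^b\in\Xi_G$ such that $\big(\langle w_i,\operatorname{div}(p\xi^{i'})\rangle\big)$ is the identity matrix. For small $\theta\in\mathbb R^b$ put

$$\gamma_\theta=\mathrm{id}+\sum_i\theta_i\xi^i,\qquad\Phi_q(\theta)=\big(\langle w_i,\gamma_\theta^*q\rangle\big)_{i\le b}.$$

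Since $\Phi_p(\theta)=\theta+o(|\theta|)$, there is $R>0$ with $|\Phi_p(\theta)-\theta|\le R/2$ for $|\theta|\le R$. Also, $|\Phi_q-\Phi_{q'}|$ is bounded by a constant times $\|q-q'\|_1$. Hence $\Phi_q$ is continuous for every $q\in\mathcal F$, by approximation with smooth densities. If $\|q-p\|_1$ is small, the map $\theta\mapsto\theta-\Phi_q(\theta)$ sends the closed ball of radius $R$ into itself. Brouwer's theorem then gives $\theta$ with $\Phi_q(\theta)=0$.

Now let $C$ be as in the theorem, with $\eta$ small, and let $q$ have copula $C$ and the marginals of $p$. Then $q$ is close to $p$ and gives the same probabilities to the cells of $G$. So does $\gamma_\theta^*q$, because $\gamma_\theta$ maps each cell onto itself. Thus $\gamma_\theta^*q$ annihilates $D_G(p)$ as well as $w_1,\dots,w_b$. It lies in the level set of $p$, and $\delta(C)=\delta(\gamma_\theta^*q)=\delta(p)$. ∎

*Proof of Corollary 3.2.* Finitely many marginal quantiles, together with the values of the copula at the corresponding nodes, are identified by centred indicators. This proves the "if" part.

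Conversely, let $\mathrm{iden}(\delta)\le k$. On the convex hull of finitely many copulas, $\delta$ is a polynomial, since it has bounded degree on every segment. For $\varphi\in C_c^\infty((0,1)^2)$, choose $\varepsilon>0$ such that $\Pi+\varepsilon\varphi$ is a copula, and put

$$\Lambda_C\varphi=\frac1\varepsilon\,\frac{\mathrm d}{\mathrm d\lambda}\Big|_{\lambda=0}\Big[\delta\big((1-\lambda)C+\lambda(\Pi+\varepsilon\varphi)\big)-\delta\big((1-\lambda)C+\lambda\Pi\big)\Big].$$

This is the derivative of $\delta$ at $C$ in direction $\varphi$. It is linear in $\varphi$ and polynomial in $C$. It is also continuous in $C$, because the derivative of a polynomial of degree at most $N$ is a fixed linear combination of $N+1$ of its values.

Let $\Sigma$ be the set of points of $(0,1)^2$ each of whose neighbourhoods supports some $\varphi$ for which $C\mapsto\Lambda_C\varphi$ is not identically zero. Given $M$ points of $\Sigma$, choose such functions $\varphi_1,\dots,\varphi_M$ with disjoint supports. A product of non-zero polynomials is non-zero, so the open set $\{C:\prod_i\Lambda_C\varphi_i\ne0\}$ is non-empty. It contains a copula $C_p$ from Theorem 3.1. The associated grid must have a node in the support of each $\varphi_i$, so $M\le k^2$.

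Hence $\Sigma$ is finite. By a partition of unity, $\Lambda_C\varphi=0$ for all $C$ and all $\varphi\in C_c^\infty((0,1)^2\setminus\Sigma)$. Two copulas that differ by such a function therefore have the same value of $\delta$.

Finally, let $C$ and $C'$ coincide on $\Sigma$. Divide $[0,1]$ into intervals $U_i$ of length less than $\varepsilon$ whose endpoints include all coordinates of $\Sigma$. Choose smooth densities $\psi_i$ with compact support in the interior of $U_i$ such that

$$\chi=1-(1-\varepsilon)\sum_i|U_i|\psi_i\ge0.$$

Let $c_{ij}$ be the mass of $U_i\times U_j$ under $C$. Then

$$(1-\varepsilon)\sum_{i,j}c_{ij}\psi_i(x)\psi_j(y)+\chi(x)\chi(y)/\varepsilon$$

is the density of a copula $C_\varepsilon$, and $C_\varepsilon\to C$ uniformly as $\varepsilon\to0$. Define $C'_\varepsilon$ in the same way. The difference $C'_\varepsilon-C_\varepsilon$ is smooth and vanishes near $\Sigma$ and near the boundary. Thus $\delta(C_\varepsilon)=\delta(C'_\varepsilon)$, and $\delta(C)=\delta(C')$ by continuity. ∎

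*Proof of Corollary 3.3.* Suppose that the sign has complexity $k<\infty$, and apply Theorem 3.1 to it at a density with $\mathrm{SCor}_\kappa=r$. If a point in the support of $\kappa$ were not a node, adding a small bump $\varphi\ge0$ around it would preserve the grid and make the sign positive. Hence $\ell(\kappa)\le k-1$.

The sign is a function of $\mathrm{SCor}_\kappa$, so it remains to identify the latter when $\ell(\kappa)<\infty$. In the notation of Section 4.2, the $m+n+1$ functions

$$\mathbb 1\{x\le a_i\}-\alpha_i,\qquad \mathbb 1\{y\le b_j\}-\beta_j,\qquad\sum_{i,j}\kappa_{ij}\mathbb 1\{x\le a_i,y\le b_j\}-c$$

strictly identify the marginal quantiles together with $\int C\,\mathrm d\kappa$. ∎

### A.3 Consequences of elicitability

In this section and the next, $T$ also has a strictly consistent score $S$. We may assume that $\delta$ is non-constant, so that $W(p)\ne\{0\}$ for all $p$. Give $\mathcal F^0$ the supremum norm and put

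$$K(p)=\max_t\,\langle -S(t,\cdot),p\rangle .$$

This function is finite, convex and lower semicontinuous on an open convex subset of a closed affine subspace of $C(I)$. Such a function is locally Lipschitz (Phelps, 1993, Propositions 1.6 and 3.3).

A *support* at $p$ is a bounded linear functional $s$ on $C(I)$ with $s\le K$ on $\mathcal F^0$ and $s(p)=K(p)$. One example is $-S(T(p),\cdot)$. By the Lipschitz property, supports are locally bounded in norm. Hence, if $p_\nu\to p$, any sequence of supports at $p_\nu$ has a subsequence that converges weak* to a support at $p$.

For linearly independent functions $e=(e_1,\dots,e_n)$ in $C(I)$ with integral zero, define

$$O_e=\{p\in\mathcal F^0:\operatorname{span}(e)\cap N(p)=\{0\}\},\qquad U_e=\{p\in O_e:\dim W(p)=n\}.$$

For $p\in U_e$, let $v(p)=(v_1(p),\dots,v_n(p))$ be the basis of $W(p)$ dual to $e$.

**Lemma A.3.**

1. *A support at $p$ is a support at $q\in\mathcal F^0$ if and only if $T(q)=T(p)$.*
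2. *The set $O_e$ is open, and $\dim W$ is lower semicontinuous on $\mathcal F^0$.*
3. *If $p_\nu\to p$ in $U_e$ and $h_\nu\to h$ in $C(I)$, then $\langle v(p_\nu),h_\nu\rangle\to\langle v(p),h\rangle$.*

*Proof.* If $p\pm h\in\mathcal F^0$, then

$$h\in N(p)\iff K(p+h)+K(p-h)=2K(p). \tag{A.3}$$

The forward implication holds because $K$ is affine on level sets. Conversely, the equality forces $T(p)$ to minimise the expected score at both $p+h$ and $p-h$, so $T(p\pm h)=T(p)$.

(1) If $T(q)=T(p)$, the segment from $q$ to $p$ extends beyond $p$ within the level set. On it, $K-s$ is affine, non-negative and zero at the interior point $p$, so it vanishes. Conversely, a common support makes $K$ affine between $p$ and $q$, and (A.3) applies at the midpoint.

(2) By (A.3) and the continuity of $K$, the set $\{(p,h):h\in N(p)\}$ is closed in $\mathcal F^0\times C(I)$. Since the unit sphere of $\operatorname{span}(e)$ is compact, $O_e$ is open. The set $\{\dim W\ge n\}$ is the union of the sets $O_e$ over all $n$-tuples $e$.

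(3) Subtracting $\langle1,h_\nu\rangle p_\nu$, we may assume that $h_\nu$ has integral zero. With $z_\nu=\langle v(p_\nu),h_\nu\rangle$ we then have $h_\nu-z_\nu\cdot e\in N(p_\nu)$. If $z_\nu$ were unbounded, dividing by $|z_\nu|$ and passing to a subsequence would give a non-zero element of $\operatorname{span}(e)\cap N(p)$. So it is bounded. Each limit point $z$ satisfies $h-z\cdot e\in N(p)$, that is, $z=\langle v(p),h\rangle$. ∎

**Lemma A.4** (Pointwise comparison). *Let $p,q\in U_e$ satisfy $p,q\ge c_0>0$ and $|v(p)|,|v(q)|\le B$ almost everywhere. Let $s$ and $s'$ be supports at $p$ and $q$, and put $u=s-s'$ and $z=(u(e_i))_{i\le n}$. There are $\lambda,\lambda'\in\mathbb R^n$ with*

$$\lambda\cdot v(p)\le\lambda'\cdot v(q)\quad\text{almost everywhere.} \tag{A.4}$$

*If $\|p-q\|_1$ is small enough, then*

$$|\lambda-z|+|\lambda'-z|+\|u-z\cdot v(q)\|_{C(I)^*}\le M\,\|p-q\|_1\,|z| . \tag{A.5}$$

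*The constant $M$ and the required smallness depend only on $e$, $c_0$ and $B$.*

*Proof.* By Lemma A.3(1), $u\le0$ on the members of $\mathcal F^0$ in the level set of $q$. So the convex set $\{(\langle v(q),f\rangle,u(f)):f\in\mathcal F^0\}$ misses $\{0\}\times(0,\infty)$. Separation gives $(\lambda',\mu)\ne0$ with $\mu\ge0$ and

$$\mu\,u(f)\le\lambda'\cdot\langle v(q),f\rangle\qquad\text{for all }f\in\mathcal F^0 .$$

Since $\langle v(q),q+\theta\cdot e\rangle=\theta$, we cannot have $\mu=0$, and we normalise to $\mu=1$. In the same way, $u(f)\ge\lambda\cdot\langle v(p),f\rangle$ on $\mathcal F^0$ for some $\lambda$.

Thus $\sigma=u-\lambda\cdot v(p)$ and $\sigma'=\lambda'\cdot v(q)-u$ are positive functionals on $C(I)$. Adding them gives (A.4). Moreover,

$$\|\sigma\|+\|\sigma'\|=(\sigma+\sigma')(1)\le\frac{(\sigma+\sigma')(p)}{c_0}=\frac{\lambda'\cdot\langle v(q),p-q\rangle}{c_0}\le\frac B{c_0}\,|\lambda'|\,\|p-q\|_1 .$$

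We have $\sigma(e_i)=z_i-\lambda_i$ and $\sigma'(e_i)=\lambda'_i-z_i$. Hence $|\lambda'|\le2|z|$ when $\|p-q\|_1$ is small. Now (A.5) follows, using $u-z\cdot v(q)=(\lambda'-z)\cdot v(q)-\sigma'$. ∎

For a value $y$ of $\delta$, let $E_y=\{p\in\mathcal F^\infty:\delta(p)=y\}$, with the topology of $C^1(I)$. It is non-empty by Lemma A.1. When $D(p)$ consists of step functions, let $\Gamma(p)$ be the grid of cuts at which some member jumps.

**Lemma A.5** (Patches). *Each $E_y$ has a non-empty relatively open subset $P_y$ with the following properties.*

- *(a) There are a tuple $e$ of polynomials with rational coefficients and an integer $B$ such that $P_y\subseteq U_e$, and $|v(p)|\le B$ almost everywhere for all $p\in P_y$.*
- *(b) The space $D(p)$ has constant dimension on $P_y$. It consists of step functions whose non-zero jumps take both signs.*
- *(c) The number of cuts of $\Gamma(p)$ in each coordinate direction is constant on $P_y$. We list their positions as $a_1(p),\dots,a_\ell(p)$, ordered by direction and then by size.*
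- *(d) Each $a_i$ is either constant on $P_y$, or not constant on any non-empty open subset of $P_y$. We call the index $i$ fixed in the first case and moving in the second.*

*The type of $P_y$ consists of $e$, $B$, the dimension in (b), the numbers in (c) and the set of fixed indices. On the union of all patches of one type, the functions $a_i$ and the subspaces $\{\lambda\in\mathbb R^n:\lambda\cdot v(p)\in D(p)\}$ are continuous.*

*Proof.* (a) Let $n$ be the maximum of $\dim W$ on $E_y$. Rational polynomials with integral zero are dense among the continuous functions with integral zero. So there is an $n$-tuple $e$ of them such that $O_e$ meets $E_y$.

Let $\overline E$ be the closure of $E_y$ in the supremum norm. By Lemma A.3(2), $\overline E\cap O_e\subseteq U_e$. This set is open in the complete space $\overline E$. On it, $p\mapsto\|v(p)\|_\infty$ is finite, and it is lower semicontinuous by Lemma A.3(3). By Baire's theorem it is bounded on a non-empty relatively open subset. We intersect that subset with $E_y$.

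(b) In the coordinates given by $v(p)$, the space $D(p)$ is the orthogonal complement of the vectors $\langle v(p),\operatorname{div}(p\xi)\rangle$, $\xi\in\Xi$. By Lemma A.3(3), these vectors are $C^1$-continuous in $p\in U_e\cap\mathcal F^\infty$. Hence $\dim D$ is upper semicontinuous, and the subspace is continuous on any set where its dimension is constant.

Pass to the open subset on which $\dim D$ is minimal. If $p$ lies in it and $h\in N(p)$ is smooth, then $p+\varepsilon h$ lies in it for small $|\varepsilon|$. So Lemma A.2 applies with $G=\emptyset$. It gives (b) and $|\Gamma(p)|\le n$.

(c) Let $p_\nu\to p$ in $C^1$, where all these points satisfy (a) and (b) with the same $e$ and the same dimension. Suppose that $w\in D(p)$ jumps at $\{x_j=a\}$. Every open slab around this cut supports a test function $\varphi$ with $\langle w,\partial_j\varphi\rangle\ne0$. There are $w_\nu\in D(p_\nu)$ with $\langle w_\nu,\partial_j\varphi\rangle\to\langle w,\partial_j\varphi\rangle$. So, for large $\nu$, the grid $\Gamma(p_\nu)$ has a cut in direction $j$ within the slab.

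It follows that (c) holds near any point that maximises $|\Gamma|$, and we pass to such a neighbourhood. It also follows that the positions converge whenever the numbers of cuts agree. This proves the continuity of the $a_i$ across patches of one type.

(d) For $i=1,\dots,\ell$ in turn, pass to a non-empty open subset on which $a_i$ is constant, if there is one. ∎

### A.4 Proof of Theorem 4.1

Suppose that $\delta$ has uncountably many values, and choose one point from each patch. There are countably many types and $C^1(I)$ is separable. So there are patches $P_y$ and $P_{y_\nu}$ of the same type, with $y_\nu\ne y$, and points

$$p\in P_y,\qquad p_\nu\in P_{y_\nu},\qquad p_\nu\to p\ \text{ in }C^1(I).$$

We pass to subsequences without changing notation.

*Step 1: a family of densities in $P_y$.* Choose a marginal transformation $\gamma=\mathrm{id}+\varepsilon\xi$ that displaces every cut of $\Gamma(p)$, with $\varepsilon$ so small that $\tilde p=\gamma^*p\in P_y$. Define the linear space

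$$\mathcal R=\{h+\operatorname{div}(p\xi):\ h\in C^\infty(I),\ \gamma^*h\in N(\tilde p),\ \xi\in\Xi\}.$$

We claim that, if $\varepsilon$ is small enough,

$$\text{every }w\in W(p)\text{ that annihilates }\mathcal R\text{ lies in }D(p)\text{ and has no jump at a fixed cut.} \tag{A.6}$$

Clearly $w\in D(p)$. The function $w\circ\gamma$ annihilates $\tilde p$ and all smooth members of $N(\tilde p)$, so it lies in $W(\tilde p)$. For $\xi\in\Xi$ we have $\operatorname{div}(\tilde p\xi)=\gamma^*\operatorname{div}(p\hat\xi)$, where $\hat\xi_j\circ\gamma_j=\gamma_j'\xi_j$. Hence $w\circ\gamma\in D(\tilde p)$.

Suppose that $w$ jumps at $\{x_j=a_i(p)\}$ with $i$ fixed. Then $\Gamma(\tilde p)$ contains a cut in direction $j$ at $\gamma_j^{-1}(a_i(p))$, which is close to but different from $a_i(p)$. By continuity of the positions, the only cut of $\Gamma(\tilde p)$ in that direction and vicinity is at $a_i(\tilde p)=a_i(p)$. This contradiction proves (A.6).

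Choose $r_l=h_l+\operatorname{div}(p\xi^l)\in\mathcal R$, $l=1,\dots,b$, such that the vectors $\langle v(p),r_l\rangle$ form a basis of $\langle v(p),\mathcal R\rangle\subseteq\mathbb R^n$. Put

$$q(\theta)=\Big(\mathrm{id}+\sum_l\theta_l\xi^l\Big)^*\Big(p+\sum_l\theta_lh_l\Big).$$

Then $q(0)=p$ and $\partial_lq(0)=r_l$. For small $\theta$, the density $\gamma^*(p+\sum_l\theta_lh_l)$ lies in the level set of $\tilde p$. Rank invariance gives $\delta(q(\theta))=y$, and so $q(\theta)\in P_y$. Moreover,

$$\langle v(p),q(\theta)\rangle=\sum_l\theta_l\langle v(p),r_l\rangle+o(|\theta|).$$

Fix a closed ball $\Theta$ around $0$ on which $q(\theta)\in P_y$, and on which $T(q(\theta))=T(p)$ only for $\theta=0$.

*Step 2: choice of supports.* For a moving index $i$, the set $\{a_i=a_i(p_\nu)\}$ is closed and nowhere dense in $P_{y_\nu}$. Hence there are $p_{\nu,m}\in P_{y_\nu}$ with $p_{\nu,m}\to p_\nu$ as $m\to\infty$ and

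$$a_i(p_{\nu,m})\ne a_i(p_\nu)\qquad\text{for all $m$ and all moving }i. \tag{A.7}$$

Choose supports $s_{\nu,m}$ at $p_{\nu,m}$. We may assume that they converge weak* to a support $s_\nu$ at $p_\nu$, and that $s_\nu$ converges weak* to a support $s$ at $p$.

The functions $\theta\mapsto(K-s_\nu)(q(\theta))$ converge uniformly on $\Theta$ to $(K-s)(q(\theta))$. This limit is non-negative, and by Lemma A.3(1) it vanishes only at $\theta=0$. So these functions have minimisers $\theta_\nu\to0$, which are interior points for large $\nu$. Put $q_\nu=q(\theta_\nu)$.

Since $K$ is locally Lipschitz, its directional derivative satisfies $K'(q_\nu;r)\ge s_\nu(r)$ for all $r$ in the span of the $\partial_lq(\theta_\nu)$. The map $K'(q_\nu;\cdot)$ is sublinear and continuous on the functions with integral zero. By the Hahn–Banach theorem, there is a support $s'_\nu$ at $q_\nu$ such that $u_\nu=s_\nu-s'_\nu$ satisfies

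$$u_\nu\big(\partial_lq(\theta_\nu)\big)=0,\qquad l=1,\dots,b. \tag{A.8}$$

*Step 3: the limiting step function.* Since $\delta(p_\nu)\ne\delta(q_\nu)$, Lemma A.3(1) gives $u_\nu\ne0$. Put $z_\nu=(u_\nu(e_i))_{i\le n}$. Both $p_\nu$ and $q_\nu$ tend to $p$, so (A.5) yields

$$\|u_\nu-z_\nu\cdot v(q_\nu)\|\le o(1)\,|z_\nu| .$$

In particular $z_\nu\ne0$ for large $\nu$. We may assume that $z_\nu/|z_\nu|\to z$, and we put $w=z\cdot v(p)\ne0$.

Divide (A.8) by $|z_\nu|$ and apply Lemma A.3(3). This gives $\langle w,r_l\rangle=0$ for all $l$, so $w$ annihilates $\mathcal R$. By (A.6), $w$ is a step function in $D(p)$ with no jump at a fixed cut. It is not constant. Therefore it jumps at a cut $H=\{x_j=a_i(p)\}$ with a *moving* index $i$, and $J_H$ takes both signs.

*Step 4: the contradiction.* Choose $m=m(\nu)$ so large that $\hat p_\nu=p_{\nu,m}$ and $\hat s_\nu=s_{\nu,m}$ satisfy

$$\|\hat p_\nu-p_\nu\|_{C^1}\le\frac1\nu,\qquad|(\hat s_\nu-s_\nu)(e)|\le\frac{|z_\nu|}\nu,\qquad a_i(\hat p_\nu)\ne a_i(q_\nu).$$

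The last condition follows from (A.7) if $a_i(p_\nu)=a_i(q_\nu)$, and from continuity otherwise.

Apply Lemma A.4 to $\hat s_\nu$ and $s'_\nu$, and divide by $|z_\nu|$. We obtain $\lambda_\nu\to z$ and $\lambda'_\nu\to z$ with

$$\lambda_\nu\cdot v(\hat p_\nu)\le\lambda'_\nu\cdot v(q_\nu)\quad\text{almost everywhere.}$$

By Lemma A.5 there are $\hat w_\nu\in D(\hat p_\nu)$ and $w_\nu\in D(q_\nu)$ whose coordinate vectors also tend to $z$. Since $|v|\le B$, there are numbers $\varepsilon_\nu\to0$ with

$$\hat w_\nu\le w_\nu+\varepsilon_\nu\quad\text{almost everywhere.} \tag{A.9}$$

These are step functions on the grids $\Gamma(\hat p_\nu)$ and $\Gamma(q_\nu)$, whose cuts converge to the corresponding cuts of $\Gamma(p)$. Apply Lemma A.3(3) with test functions supported inside the cells of $\Gamma(p)$. It shows that the values of $\hat w_\nu$ and $w_\nu$ on their cells converge to the corresponding values of $w$.

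We may assume that $a_i(q_\nu)-a_i(\hat p_\nu)$ has a constant sign $\epsilon\in\{-1,1\}$. Choose a compact box $Q$ of positive volume in the other $d-1$ coordinates that avoids the cuts of $\Gamma(p)$ in those coordinates, and on which $\epsilon J_H$ is a positive constant. The set

$$\{x:\ x_j\text{ lies strictly between }a_i(\hat p_\nu)\text{ and }a_i(q_\nu),\ (x_{j'})_{j'\ne j}\in Q\}$$

has positive measure. On it, one of the two step functions has already crossed its $i$th cut and the other has not. For large $\nu$, the difference $\hat w_\nu-w_\nu$ is therefore constant there, and this constant tends to $\epsilon J_H>0$. This contradicts (A.9). ∎

### A.5 Proofs for Section 4.2

*Proof of Theorem 4.3.* By the Gibbs variational formula, the first term of (4.1) equals

$$\max_\pi\Big\{\sum_{i,j}\pi_{ij}L_{ij}+|c|\operatorname{Ent}(\pi)\Big\}, \tag{A.10}$$

where $\pi$ ranges over probability vectors and $\operatorname{Ent}\ge0$ is the Shannon entropy. For $c\ne0$ the maximiser is unique and proportional to $e^{L_{ij}/|c|}$. Hence $S$ is convex and uniformly Lipschitz in $t$.

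If $c\ne0$, then $S$ is differentiable at $t$. If $c=0$, it is differentiable at $t$ whenever the largest $L_{ij}$ is unique, since the other terms are then exponentially small nearby. This holds for almost all $(x,y)$, because the $L_{ij}$ have distinct gradients $(i,j)$ in $(x,y)$. We set $\nabla_tS=0$ on the exceptional set. By dominated convergence, the expected score is differentiable with gradient $\langle\nabla_tS,f\rangle$. Its minimisers are exactly the zeros of this gradient.

*Existence.* Take a copula in $\mathcal F$ with $\mathrm{SCor}_\kappa=r$. Let $\pi^0_{ij}>0$ be its mass on $(\alpha_i,\alpha_{i+1}]\times(\beta_j,\beta_{j+1}]$, where $\alpha_0=\beta_0=0$ and $\alpha_{m+1}=\beta_{n+1}=1$. Put $\omega_{ij}(t)=L_{ij}(t;0,0)$, which is linear in $t$. The last three terms of (4.1) add up to $-\sum\pi^0_{ij}\omega_{ij}(t)$. Therefore

$$S(t;x,y)\ge\max_{i,j}\omega_{ij}(t)-\sum_{i,j}\pi_{ij}^0\,\omega_{ij}(t).$$

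The right side is positively homogeneous, and it is positive unless all $\omega_{ij}(t)$ are equal. In that case, mixed differences give $c\kappa_{ij}=0$ for all $i,j$, so $c=0$ and then $t=0$. The expected score is thus coercive.

*Uniqueness.* Suppose that a minimiser has $c=0$. The index $i(x)$ that maximises $\sum_{i'\le i}(x-a_{i'})$ is non-decreasing in $x$. The first-order conditions give $\mathbb P(i(X)\ge i)=1-\alpha_i$. So every index occurs, and the switch from $i-1$ to $i$ takes place at the $\alpha_i$-quantile of $X$. At the switch the two sums are equal, so this quantile is $a_i$. The same holds for $b$. The only possible minimiser with $c=0$ is therefore the point $t^0$ formed by the marginal quantiles and $c=0$.

If there were two minimisers, the segment between them would consequently contain distinct minimisers $t,t'$ with $cc'>0$. For almost all $(x,y)$, the score at their midpoint equals the average of their scores. The maximiser of (A.10) at the midpoint is then also the maximiser at $t$ and at $t'$. So $(L_{ij}-L_{00})/|c|$ is the same function of $(x,y)$ at both points. The coefficient of $x$ gives $c=c'$. Hence all $\omega_{ij}(t-t')$ are equal, and $t=t'$, a contradiction.

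*The sign.* At $t^0$, the maximising pair $(i,j)$ labels the cell of the quantile grid that contains $(x,y)$. The gradient of the expected score at $t^0$ is therefore

$$\Big(0,\ 0,\ \mu_r-\int C_f\,\mathrm d\kappa\Big).$$

If it vanishes, then $T(f)=t^0$ and $c(f)=0$. Otherwise $T(f)$ has a strictly smaller expected score than $t^0$, and convexity gives $c(f)\big(\mu_r-\int C_f\,\mathrm d\kappa\big)<0$. This proves the formula for the sign, and with it the upper bound $m+n+1=\ell(\kappa)+1$. The lower bound is Corollary 3.3. ∎

*Proof for Example 4.4.* The score equals

$$\max_{\epsilon_1,\epsilon_2\in\{-1,1\}}\big(\epsilon_1u+\epsilon_2v-\epsilon_1\epsilon_2c\big)+rc.$$

Existence, identification and the sign follow as above, using the weights $\pi^0=(1+r\epsilon_1\epsilon_2)/4$. At any minimiser, the first-order conditions give the four maximising labels exactly these positive probabilities.

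By the midpoint argument, two minimisers $t,t'$ have the same maximising label almost everywhere. The difference of their scores is then a continuous function on the square with finitely many values, so it is constant. Thus $\epsilon_1(a-a')+\epsilon_2(b-b')+\epsilon_1\epsilon_2(c-c')$ is the same for all four labels, which forces $t=t'$. ∎

*Proof of Corollary 4.5.* Finitely many functionals from Theorem 4.3 are jointly elicitable and identifiable: add their scores and concatenate their identification functions.

The set of copulas is compact, so $\delta$ is uniformly continuous. Copulas are 1-Lipschitz in each argument. The signs of $\mathrm{QCor}_{\alpha,\beta}-r$, for $(\alpha,\beta,r)$ in a sufficiently fine finite set, therefore determine the copula to any prescribed uniform accuracy. Let $\delta_\varepsilon$ assign to each sign pattern the value of $\delta$ at one copula with that pattern.

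For Spearman's $\rho=12\int(C-\Pi)$, let $\kappa$ be the uniform distribution on the midpoints of the cells of the regular $m\times m$ partition. Since $C-\Pi$ is 1-Lipschitz in each argument, $|\rho-12\,\mathrm{SCov}_\kappa|\le6/m$. Comparisons with $O(m)$ thresholds determine $12\,\mathrm{SCov}_\kappa$ to within $1/m$, and each comparison uses $2m+1$ dimensions. Taking $m=\lceil7/\varepsilon\rceil$ gives the bound. ∎
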